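# Optimal Memory for Temporal Motif Counting in Streaming with Ranking Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Counting temporal motifs in one pass requires, in the worst case, memory linear in $m_\delta$, the largest number of edges in a time window. Recent work reduces this cost for triangles, when they are numerous, using a predictor that ranks edges by the number of instances containing them.

We determine what such a ranking achieves for motifs of every size. We introduce RAMP, a one-pass algorithm that gives a $(1\pm\varepsilon)$-approximation for *any* temporal motif with $k$ edges in
$$\widetilde O\big(m_\delta^{\,1-1/\lfloor 2k/3\rfloor}\big)$$
bits. It makes no assumption on the count, the degrees or the edge multiplicities, and it tolerates noisy rankings. The exponent is optimal for every $k$, even with a perfect ranking. We also characterize the labelled motifs for which an approximate ranking reduces the memory from linear to polylogarithmic. All other labelled motifs need $\Omega(\sqrt{m_\delta})$ bits.

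## 1 Introduction

*Temporal graphs* record who interacted with whom, and when. Their basic local statistics are the counts of *temporal motifs* [18], each of which fixes a small graph, an order on its edges, and a maximum duration $\delta$. Edges are produced in time order and in large volume, so one wants to count in a single pass. This can be done by storing the last $\delta$ time units, which hold at most $m_\delta$ edges. Without further information, linear memory is necessary in the worst case.

Venturin, Sarpe and Vandin [21] proposed using a predictor that *ranks* the edges by the number of instances containing them. Their algorithm STEP estimates temporal triangle counts. Under an assumption on these numbers, its memory bound is $O(\varepsilon^{-1}m_\delta^{3/2}/T^{1/2-\gamma_0})$, where $T$ is the count and $\gamma_0>0$. This bound is sublinear only when $T$ is well above $m_\delta$. They ask for an extension to other motifs, such as butterflies (four-cycles). The underlying question is for which motifs a ranking helps, and by how much.

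**Main contributions.** Let $r=\lfloor 2k/3\rfloor$.

1. We give RAMP, which approximates the count of any $k$-edge temporal motif in $\widetilde O(m_\delta^{1-1/r})$ bits, whatever the value of $T$ (Theorem 1). All motifs with at most four edges, including butterflies, thus need only $\widetilde O(\sqrt{m_\delta})$ bits.
2. For every $k\ge3$ we construct a $k$-edge motif that needs $\Omega(m_\delta^{1-1/r})$ bits, for any algorithm and with a perfect ranking (Theorem 2).
3. We prove a dichotomy (Theorem 3). *Nested* motifs, such as trees traversed depth-first, need only polylogarithmic memory. Every other motif, with distinct edge labels, needs $\Omega(\sqrt{m_\delta})$ bits.
4. For static graphs with $m$ edges, our method counts any connected $k$-edge pattern in $\widetilde O(m^{1-1/\lceil k/2\rceil})$ bits (Corollary 1). Time constraints therefore make counting polynomially harder. For six edges, they raise the exponent from at most $2/3$ to $3/4$.

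## 2 Preliminaries

**Definition 1.** A *temporal graph* is a set of $m$ directed edges $(u,v,t)$, with $u\ne v$ and distinct integer timestamps $t$. Node names, timestamps and the duration $\delta$ fit in $b\ge2$ bits. We write $m_\delta$ for the largest number of edges in a window of length $\delta$.

**Definition 2** ([18])**.** A *temporal motif* $M$ is a sequence of $k\ge2$ directed edges $(u_1,v_1),\dots,(u_k,v_k)$ forming a weakly connected multigraph without loops. An *instance* is a sequence of temporal edges $e_i=(f(u_i),f(v_i),t_i)$, where $f$ is injective and $t_1<\dots<t_k\le t_1+\delta$.

We call $i\in[k]$ a *position*. Edges may also carry labels, which an instance must then respect. Our algorithms work with or without labels. Let $T$ be the number of instances, and $W(e)$ the number that contain $e$.

**Streaming model.** Edges arrive once, in time order. Each edge comes with its predicted rank $\mathrm{rk}(e)$, where $\mathrm{rk}$ is a bijection from the edges to $[m]$.

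**Definition 3.** A ranking is *perfect* if it sorts the edges by non-increasing $W(e)$, with arbitrary ties. It is *$\kappa$-accurate*, for $\kappa\ge1$, if $W(e)\le\kappa T/\mathrm{rk}(e)$ for all $e$.

Sorting by any scores that dominate $W$ and sum to at most $\kappa T$ gives a $\kappa$-accurate ranking. In particular, a perfect ranking is $k$-accurate. One ranking can serve a family $\mathcal F$ of $k$-edge motifs: sorting by $\sum_{M:T_M>0}W_M(e)/T_M$ is $k|\mathcal F|$-accurate for each member.

STEP asks whether an edge is among the top $K$, for one value of $K$. RAMP reads $\lfloor\log\mathrm{rk}(e)\rfloor$, which amounts to asking this for logarithmically many values of $K$.

**Computational problem.**

**Problem 1.** Given $M$, $\delta$, $\varepsilon\in(0,1)$, upper bounds on $\kappa$ and $m_\delta$, and one pass over a stream with a $\kappa$-accurate ranking, output $\hat T$ with $\mathbb P[|\hat T-T|\le\varepsilon T]\ge2/3$.

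Throughout, $k$ is fixed and constants may depend on it. The notation $\widetilde O$ hides a factor $(\kappa b/\varepsilon)^{O(1)}$. Logarithms are binary. For a vector $z$ we write $z(A)=\sum_{x\in A}z_x$.

## 3 RAMP algorithm

We now present RAMP (RAnk-based Motif counting with Predictions). All proofs are in Appendix A.

### 3.1 Overview

RAMP has three ingredients.

1. It splits the instances into *cells*, in which the time constraints become equalities between prefixes of timestamps.
2. In each cell it samples edges by hashing nodes, time prefixes and edges, each at its own rate. We prove that almost every instance admits rates that give both small memory and small variance. An edge is tied to other edges through its two endpoints and its time, and these three ties are the source of the value $2k/3$.
3. The right rates differ between instances and depend on statistics that the algorithm does not know. However, they nearly minimize a convex function that can be evaluated, locally and approximately, from the sample. Each sampled instance can therefore test whether it was sampled at its own best rates.

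### 3.2 Algorithm description

Let $\Lambda$ be a power of two of order $(\kappa b/\varepsilon)^{C_0}$. Put $\eta=\log\Lambda$ and $\Delta=C_1\eta$. Here $C_0$, $C_1$ and, below, $C_2$ are large integer constants.

**Colors.** As in color coding [2], color the nodes with a $(k+1)$-wise independent hash function, and give each node of $M$ its own color. An instance is *colorful* if $f$ preserves colors. This happens with a known constant probability $p_0$. A color-preserving map is automatically injective.

**Cells.** Cut time into blocks $[j\delta,(j+1)\delta)$. Consider an instance that starts in block $j$ and has $c$ edges there. Its other edges lie in block $j+1$. Define $(b+1)$-bit *reduced times*
$$s_i=2(t_i-j\delta)+1\quad(i\le c),\qquad s_i=2(t_i-(j+1)\delta)\quad(i>c).$$
With indices taken modulo $k$, the time constraints are exactly
$$s_i<s_{i+1}\qquad\text{for all } i\in[k]\setminus\{c\}.$$
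When $c<k$, the constraint $s_k<s_1$ expresses $t_k\le t_1+\delta$.

We call each $i\neq c$ a *link* between positions $i$ and $i+1$. The links form a path. Let $\tau_i$ be the longest common prefix of $s_i$ and $s_{i+1}$, and call its length $\ell_i$ the *level* of the link. Let $g_i=\lfloor\log\mathrm{rk}(e_i)\rfloor$.

The *type* of the instance is $(c,(\ell_i),(g_i))$. There are $b^{O(1)}$ types. A *cell* $\Omega$ is the set of colorful instances with a given starting block and type.

**Variables.** Fix a cell. Let $R_i$ be the set of edges that have the block, colors, label and value $g_i$ required at position $i$, and whose reduced time has

- bit $\ell_i+1$ equal to $0$, if $i$ is a link;
- bit $\ell_{i-1}+1$ equal to $1$, if $i-1$ is a link.

Membership in $R_i$ can be tested on arrival, and $n_i=|R_i|\le m_\delta$.

The set $X$ of *variables* consists of the nodes of $M$, the prefixes $\tau_i$, and variables $E_1,\dots,E_k$ whose values are the edges themselves. Thus $d=|X|\le3k$. The *scope* of position $i$ is $X_i=\{E_i,u_i,v_i,\tau_{i-1},\tau_i\}\cap X$. By construction,
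$$\Omega=\{(e_1,\dots,e_k)\in R_1\times\dots\times R_k:\text{ the edges agree on shared variables}\}.\tag{1}$$

The *extended scope* $\bar X_i\supseteq X_i$ also contains each $\tau_j$ such that position $i$ reaches link $j$ along links of level at least $\ell_j$. In an instance, such a $\tau_j$ is the prefix of $s_i$ of length $\ell_j$. So an edge $e\in R_i$ determines a value $e_x$ for every $x\in\bar X_i$.

**Rates and signatures.** Let $a_i=\lceil(\log n_i)/r\rceil$, and define the admissible rates by
$$U=\{z\in[0,b]^X: z(\bar X_i)\ge a_i\text{ for all }i\},\qquad Z=U\cap\mathbb Z^X .$$
For each $x\in X$, independently draw a pairwise independent hash function $\phi_x$ into $\{0,1\}^b$ and a uniform string $o_x\in\{0,1\}^b$.

For $z\in Z$, the *$z$-signature* of $\omega\in\Omega$ lists the first $z_x$ bits of $\phi_x(\omega_x)$ for all $x$. We say that $\omega$ is *$z$-sampled* if these bits agree with the strings $o_x$. This has probability $2^{-z(X)}$. Put
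$$Y_\omega(z)=2^{z(X)}\cdot\big|\{\omega'\in\Omega:\omega'\text{ has the same $z$-signature as }\omega\}\big|.$$

The *score* of $z$ for $\omega$ is $\log Y_\omega(z)+\langle\gamma,z\rangle$, where $\gamma$ is the fixed vector of Lemma 4. Ties are broken lexicographically. We say that $\omega$ *selects* $z$ if $z$ has the least score among all $z'\in Z$ with $\|z'-z\|_\infty\le2\Delta$. Selection does not depend on the strings $o_x$.

> **Algorithm 1: one run on one cell**
>
> 1. When $e\in R_i$ arrives, store it if there is $z\in Z$ such that, for all $x\in\bar X_i$, the strings $\phi_x(e_x)$ and $o_x$ agree on their first $\max(z_x-2\Delta,0)$ bits.
> 2. If more than $\Lambda^{C_2}m_\delta^{1-1/r}$ edges are stored, abort and return $0$.
> 3. When the two blocks of the cell have ended, return the sum of $2^{z(X)}$ over all pairs $(\omega,z)$ such that $\omega$ is $z$-sampled and selects $z$.

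Step 3 needs only stored edges. Suppose that $\omega$ is $z$-sampled and that $\omega'$ has the same $z'$-signature, where $\|z'-z\|_\infty\le2\Delta$. Then every edge of $\omega'$ passes the test of Step 1. So $Y_\omega(z')$ can be computed by enumerating $k$-tuples of stored edges.

The numbers $a_i$ are not known in advance. RAMP tries all $(b+1)^k$ possibilities, counts each $n_i$, and uses the correct guess. A cell with some $n_i=0$ is empty and is skipped. RAMP averages $\Lambda^{C_2}$ independent runs per cell, sums over the cells, and divides by $p_0$. It outputs the mean over $O(\varepsilon^{-2})$ independent colorings.

### 3.3 Analysis

Fix $\omega\in\Omega$. For $A\subseteq X$, let $N_A$ be the number of instances of $\Omega$ that agree with $\omega$ on $A$. Define
$$h(A)=\log\frac{|\Omega|}{N_A},\qquad h(A\mid S)=h(A\cup S)-h(S)\ge0,\qquad f_\omega(z)=\max_{A\subseteq X}\big(z(A)-h(A)\big).$$
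Up to an additive constant, $f_\omega(z)$ is the logarithm of the factor by which sampling $\omega$ inflates the expected number of sampled instances.

For $S\subseteq X$, let $\Gamma_S$ be the multigraph on the positions with one edge between $i$ and $i'$ for each variable in $(X_i\cap X_{i'})\setminus S$. Each variable outside $S$ belongs to one component, and each $\tau_i\notin S$ gives exactly one edge. By (1), the instances that agree with $\omega$ on $S$ form a Cartesian product over the components. Hence
$$h(A\mid S\cup A')=h(A\mid S)\quad\text{if no component of $\Gamma_S$ has variables of both $A\setminus S$ and $A'\setminus S$.}\tag{2}$$

**Typical instances.** For $B\subseteq X_i$, let $n_i(B)$ be the number of edges of $R_i$ that agree with $\omega$ on $B$. We call $\omega$ *typical* if all of the following hold.

- **(T1)** $h(E_i)\ge\log n_i-\eta$ for all $i$.
- **(T2)** $h(x\mid S')\le h(x\mid S)+\eta$ for all $x$ and all $S\subseteq S'$.
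- **(T3)** $h(\tau_i\mid S)\le\eta$ whenever $\tau_i$ is a bridge of $\Gamma_S$.
- **(T4)** $\log n_i(B)\le\log n_i-h(B)+\eta$ for all $i$ and all $B\subseteq X_i$.

**Lemma 1.** *For every coloring, at most $b^{O(1)}\kappa T/\sqrt\Lambda$ instances, over all cells, are not typical.*

The predictor is used only for (T1). Property (T3) says that a single inequality between timestamps carries little information.

**Good rates exist.** The exponent comes from the following covering lemma.

**Lemma 2.** *Suppose that no $\tau_i$ is a bridge of $\Gamma_S$. Let $K$ be the component of a variable $x\notin S$. There is a set of at most $r$ variables outside $S$ that meets $\bar X_i$ for every $i\in K$.*

**Lemma 3.** *If $\omega$ is typical, then $\min_{z\in U}f_\omega(z)=O(\eta)$.*

**Good rates can be recognized.** The next lemma is a uniform version of the standard fact that linear programs have sharp minima [17].

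**Lemma 4.** *There are $\gamma\in\mathbb Q^X$ and $\theta>0$, depending only on the sets $\bar X_i$, with the following property. For every $\omega$, the function $F(z)=f_\omega(z)+\langle\gamma,z\rangle$ has a minimizer $z^*$ on $U$ that also minimizes $f_\omega$, and $F(z)\ge F(z^*)+\theta\|z-z^*\|_\infty$ on $U$.*

Call $\omega$ *stable* if $|\log(Y_\omega(z)/|\Omega|)-f_\omega(z)|\le\eta$ for all $z\in Z$.

**Lemma 5.** *The expected number of unstable instances in $\Omega$ is at most $b^{O(1)}|\Omega|/\Lambda$. A typical and stable instance $\omega$ selects exactly one $z$, and this $z$ satisfies $Y_\omega(z)\le\Lambda^{O(1)}|\Omega|$.*

**Theorem 1.** *For every motif with $k$ edges, RAMP solves Problem 1 using $\widetilde O(m_\delta^{1-1/\lfloor2k/3\rfloor})$ bits in the worst case.*

**Corollary 1.** *Let $H$ be a connected graph with $k$ edges. Given a $\kappa$-accurate ranking, the copies of $H$ in a static graph can be counted within $1\pm\varepsilon$, in one pass in any order, using $\widetilde O(m^{1-1/\lceil k/2\rceil})$ bits.*

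## 4 Lower bounds and a dichotomy

We reduce from Boolean Hidden Hypermatching, whose case $r=2$ is due to Gavinsky et al. [9].

**Fact 1** (Verbin and Yu [22])**.** *Fix $r\ge2$ and let $2r$ divide $n$. Alice has $x\in\{\pm1\}^n$. Bob has a partition of $[n]$ into $r$-sets $H$, with a sign $w_H$ for each. They are promised that $w_H\prod_{i\in H}x_i$ has the same value $\zeta$ for all $H$. Every bounded-error one-way protocol in which Bob learns $\zeta$ uses $\Omega(n^{1-1/r})$ bits.*

### 4.1 The exponent is optimal

Let $k\ge3$, $r=\lfloor2k/3\rfloor$ and $q=\lceil r/2\rceil$. The unlabelled motif $M_k$ has the following edges, in this order.

1. *Spokes*, for $p=1,\dots,r$: the edge $u_0\to u_p$ if $p$ is odd, and $u_p\to u_0$ if $p$ is even.
2. If $k\equiv1\pmod 3$, an *extra edge* from $u_0$ to a new node.
3. *Connectors* $u_{2j-1}\to u_{2j}$, for $j=1,\dots,q$. If $r$ is odd, $u_{r+1}$ is a new node.

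This gives $k$ edges in each residue class modulo 3.

**Theorem 2.** *For every $k\ge3$ there is $\varepsilon>0$ such that every one-pass algorithm for Problem 1 on $M_k$ uses $\Omega(m_\delta^{1-1/\lfloor2k/3\rfloor})$ bits. This holds with a perfect ranking and $b=O(\log m_\delta)$.*

The connectors share no nodes. In the hard instances, the duration constraint forces them into one short time slot, and so ties all $r$ spokes together. The order of the edges within a slot then computes a parity, by the next lemma.

**Lemma 6.** *For every $q\ge1$ there are a word over $[q]\times\{\pm1\}$ and numbers $\alpha>\beta>0$ such that, for all $\sigma\in\{\pm1\}^q$, the sequence $(1,\sigma_1)\cdots(q,\sigma_q)$ occurs as a subsequence exactly $\alpha+\beta\prod_j\sigma_j$ times.*

The remaining difficulty is that a perfect ranking could reveal the answer. We build the instances so that one fixed ranking is perfect for all of them.

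### 4.2 Motifs countable in polylogarithmic memory

An endpoint of edge $i$ of $M$ is *old* if it occurs in an earlier edge, and *new* otherwise.

**Definition 4.** A motif is *nested* if every edge $i\ge2$ with a new endpoint satisfies two conditions. Its other endpoint $u$ is old, and for some $j\ge i$, the node $u$ is the only one shared by edges $i,\dots,j$ and the remaining edges.

Time-respecting paths, trees listed in depth-first order, and two-node motifs are nested. Of the 36 three-edge motifs of [18], exactly the 28 non-triangles are nested.

**Theorem 3.** *Let $M$ be a temporal motif.*

1. *If $M$ is nested, Problem 1 can be solved with $(\kappa b/\varepsilon)^{O(1)}$ bits.*
2. *If $M$ is not nested and its edges have distinct labels, Problem 1 needs $\Omega(\sqrt{m_\delta})$ bits, for $\kappa=2k$ and every $\varepsilon<1$.*
3. *Without a ranking, every motif with distinct labels needs $\Omega(m_\delta)$ bits.*

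Together with Theorem 1, this settles every motif with at most four distinctly labelled edges. Its memory is polylogarithmic if it is nested, and $\widetilde\Theta(\sqrt{m_\delta})$ otherwise.

## 5 Related work

**Temporal motif counting.** We use the definition of Paranjape et al. [18]. Liu et al. [14] sample time windows. Wang et al. [23] sample edges, also in streams. Madathil et al. [16] study the parameterized time complexity. The closest work is STEP [21], from which we take the ranking predictor and the goal of memory sublinear in $m_\delta$. It treats triangles and gives no lower bound.

**Subgraph counting in static streams.** One-pass triangle counting needs linear space in general [4]. Optimal bounds are known in terms of the number of triangles sharing an edge or a node [10, 12]. Kallaugher, Kapralov and Price [11] determine the sketching complexity of all connected patterns in bounded-degree graphs. They hash nodes at rates given by a fractional vertex cover. Similar hashing is used for joins [20]. RAMP builds on this idea, but with unbounded degrees its rates must depend on the instance.

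Near-optimal four-cycle counting uses several passes [15]. Etgar et al. [8] remove prior knowledge of $T$ for triangles in random-order streams. Hidden matching reductions for subgraph counting appear in [11, 12, 22].

**Algorithms with predictions.** Chen et al. [5] introduced heavy-edge oracles for static triangles and four-cycles. For four-cycles they use $\widetilde O(T^{1/3}+m/T^{1/3})$ space, given a one-bit threshold oracle and an estimate of $T$. With a ranking, Corollary 1 gives $\widetilde O(\sqrt m)$ for every $T$. Boldrin and Vandin [3] give a practical algorithm for static triangles. Cohen et al. [6] study weighted sampling with advice.

**Other tools.** Turning inequalities into equalities of prefixes is the segment-tree technique, applied to joins in [1]. Lemma 3 uses Edmonds' greedy construction for polymatroids [7]. The estimator for nested motifs follows Knuth [13], implemented as in neighborhood sampling [19].

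## 6 Conclusion

A ranking of the edges makes every temporal motif countable in memory sublinear in the window size. The optimal worst-case exponent for $k$ edges is $1-1/\lfloor2k/3\rfloor$, and nested motifs need only polylogarithmic memory.

The exact exponent of each individual motif with five or more edges remains open, as does the dichotomy without labels. The polylogarithmic factors in RAMP are large, and a practical implementation would need to reduce them.

## References

[1] M. Abo Khamis, G. Chichirim, A. Kormpa, D. Olteanu. The complexity of Boolean conjunctive queries with intersection joins. PODS 2022.

[2] N. Alon, R. Yuster, U. Zwick. Color-coding. J. ACM, 1995.

[3] C. Boldrin, F. Vandin. Fast and accurate triangle counting in graph streams using predictions. arXiv:2409.15205.

[4] V. Braverman, R. Ostrovsky, D. Vilenchik. How hard is counting triangles in the streaming model? ICALP 2013.

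[5] J. Y. Chen et al. Triangle and four cycle counting with predictions in graph streams. ICLR 2022.

[6] E. Cohen, O. Geri, R. Pagh. Composable sketches for functions of frequencies: beyond the worst case. ICML 2020.

[7] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

[8] A. Etgar, A. Gilbert, Q. Liu, A. McGregor. Parameter-free triangle counting. arXiv:2609.24829.

[9] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. STOC 2007.

[10] R. Jayaram, J. Kallaugher. An optimal algorithm for triangle counting in the stream. APPROX 2021.

[11] J. Kallaugher, M. Kapralov, E. Price. The sketching complexity of graph and hypergraph counting. FOCS 2018.

[12] J. Kallaugher, E. Price. A hybrid sampling scheme for triangle counting. SODA 2017.

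[13] D. Knuth. Estimating the efficiency of backtrack programs. Math. Comp., 1975.

[14] P. Liu, A. Benson, M. Charikar. A sampling framework for counting temporal motifs. arXiv:1810.00980.

[15] S. Lüderssen, S. Neumann, P. Peng. Near-optimal four-cycle counting in graph streams. arXiv:2604.00828.

[16] J. Madathil, K. Meeks, M. Roth. The parameterised complexity of temporal motif counting, and a Lovász-style isomorphism theorem. arXiv:2607.08614.

[17] O. Mangasarian, R. Meyer. Nonlinear perturbation of linear programs. SIAM J. Control Optim., 1979.

[18] A. Paranjape, A. Benson, J. Leskovec. Motifs in temporal networks. WSDM 2017.

[19] A. Pavan, K. Tangwongsan, S. Tirthapura, K.-L. Wu. Counting and sampling triangles from a graph stream. PVLDB, 2013.

[20] D. Vengerov, A. Menck, M. Zait, S. Chakkappen. Join size estimation subject to filter conditions. PVLDB, 2015.

[21] G. Venturin, I. Sarpe, F. Vandin. Efficient approximate temporal triangle counting in streaming with predictions. arXiv:2506.13173.

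[22] E. Verbin, W. Yu. The streaming complexity of cycle counting, sorting by reversals, and other problems. SODA 2011.

[23] J. Wang, Y. Wang, W. Jiang, Y. Li, K.-L. Tan. Efficient sampling algorithms for approximate motif counting in temporal graph streams. arXiv:2211.12101.

## A Missing proofs

### Proof of Lemma 1

There are constantly many conditions, so we treat each one separately.

**(T1).** We have $N_{E_i}\le W(e_i)\le\kappa T2^{-g_i}$. So a cell containing a violation at position $i$ satisfies
$$|\Omega|<\kappa T\,n_i2^{-g_i}/\Lambda .$$
For a fixed type, the sets $R_i$ of different blocks are disjoint, and together they contain at most $2^{g_i}$ edges. The violating cells of this type therefore hold at most $\kappa T/\Lambda$ instances. Now sum over the types.

**(T2) and (T4).** Any two distributions $\mu,\nu$ satisfy $\mathbb P_{a\sim\mu}[\mu(a)<\nu(a)/\Lambda]\le1/\Lambda$. Let $\omega$ be uniform in $\Omega$.

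For (T2), fix $\omega_{S'}$, and take for $\mu$ and $\nu$ the laws of $\omega_x$ given $\omega_{S'}$ and given $\omega_S$. For (T4), take for $\mu$ the law of $\omega_B$, and for $\nu$ the law of the values on $B$ of a uniform edge of $R_i$. Each condition fails on at most a $1/\Lambda$ fraction of the cell.

**(T3).** Fix $i$, $S$, the values on $S$, and all parameters of the cell *except* $\ell_i$. Suppose that $\tau_i$ is a bridge of $\Gamma_S$, which does not depend on $\ell_i$. Let $P$ be the set of colorful instances with these data.

The positions split into two sides, one containing $i$ and the other $i+1$, that share no variable outside $S\cup\{\tau_i\}$. So there are sets $L,L'$ of partial instances on the two sides such that $P$ consists exactly of the pairs in $L\times L'$ with $s_i<s_{i+1}$.

For a string $\tau$, let $y_\tau$ count the members of $L$ whose $s_i$ begins with $\tau0$. Let $y'_\tau$ count the members of $L'$ whose $s_{i+1}$ begins with $\tau1$. An instance of $P$ with $\tau_i=\tau$ has $N_{S\cup\{\tau_i\}}=y_\tau y'_\tau$ and $N_S\le|P|$. A violation therefore requires $0<y_\tau y'_\tau<|P|/\Lambda$.

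Group these strings by length and by the dyadic ranges $y_\tau\in[y,2y)$ and $y'_\tau\in[y',2y')$. There are $O(b^3)$ groups. In a group of $g$ strings, each pair $\tau\le\tau'$ yields at least $yy'$ elements of $P$, and different pairs yield different elements. Hence $g^2yy'\le2|P|$. The group accounts for at most
$$4gyy'=4\sqrt{g^2yy'\cdot yy'}\le6|P|/\sqrt\Lambda$$
violations. For fixed $i$ and $S$ the sets $P$ are disjoint, so summing proves the lemma. ∎

### Proof of Lemma 2

If $|K|=1$, take $x$. Suppose that $n=|K|\ge2$. We form *groups* of positions in $K$ of two kinds.

- For each node variable outside $S$, take the positions containing it, if there are at least two.
- For each maximal path of links whose variables lie outside $S$, take its positions. We call this group a *run*.

Every position lies in at least one group, in at most two groups of the first kind, and in at most one run. The extended scopes of a group share a variable outside $S$. For a run, this is the prefix of a link of minimum level.

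Let $G_K$ be the graph on $K$ that joins positions in a common group, and let $\nu$ be its matching number. One variable for each matched pair and one for each unmatched position give a cover of size at most $n-\nu$. It suffices to prove $\nu\ge n/3$.

Suppose that $\nu\le(n-1)/3$. By the Tutte–Berge formula, there is a set $A$ of $a$ positions such that $G_K-A$ has $p$ components, with
$$p-a\ge n-2\nu\ge(n+2)/3.\tag{3}$$

Let $I$ be the bipartite incidence graph of positions and groups. It is connected, and $I-A$ has at least $p$ components. Contracting each of them leaves a connected multigraph with at least $a+p$ vertices and at most $3a$ edges. Hence $p\le2a+1$. Also $p\le n-a$. Together these give
$$3(p-a)\le2(a+1)+(n-2a)=n+2 .$$

By (3), both bounds on $p$ are tight. Tightness of the first means that the contracted multigraph is a tree and that every position of $A$ lies in three groups. Tightness of the second means that each component of $I-A$ contains at most one position, and so is a star. Therefore $I$ is a tree.

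Since $n=3a+1\ge2$, the set $A$ is nonempty, and so some run $J$ exists. A link of $J$ is not a bridge, so it lies on a cycle of $\Gamma_S$. The links of $J$ form a path. The cycle must therefore join two distinct positions of $J$ through other groups. This gives a cycle in $I$, a contradiction. ∎

### Proof of Lemma 3

For an ordering $\pi$ of $X$, let $S_x$ be the set of predecessors of $x$, and put $z^\pi_x=h(x\mid S_x)\ge0$. By (T2), for every $A\subseteq X$,
$$z^\pi(A)\le\sum_{x\in A}h(x\mid S_x\cap A)+d\eta=h(A)+d\eta.\tag{4}$$

We claim that for every probability vector $w$ on the positions, some ordering satisfies
$$\sum_iw_i\,h(E_i)\le r\sum_iw_i\,z^\pi(\bar X_i)+d\eta.\tag{5}$$

Define the *load* of a variable as $\lambda(x)=\sum_{i:\,x\in\bar X_i}w_i$. We build $\pi$ one variable at a time. Let $S$ be the set chosen so far. If some $\tau_i$ is a bridge of $\Gamma_S$, choose it next. Otherwise choose a variable of maximum load outside $S$.

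Let $K_x$ be the component of $x$ in $\Gamma_{S_x}$. We have
$$h(E_i)=\sum_x\big[h(E_i\mid S_x)-h(E_i\mid S_x\cup\{x\})\big].$$
By (2), the term of $x$ vanishes if $i\notin K_x$. In every case it equals $h(x\mid S_x)-h(x\mid S_x\cup\{E_i\})$, which is at most $z^\pi_x$. Hence
$$\sum_iw_i\,h(E_i)\le\sum_xz_x^\pi\,w(K_x).$$

If $x$ was chosen as a bridge, its term is at most $\eta$ by (T3). Otherwise Lemma 2 covers $K_x$ with at most $r$ variables, each of load at most $\lambda(x)$. Then $w(K_x)\le r\lambda(x)$. Since $\sum_xz^\pi_x\lambda(x)=\sum_iw_iz^\pi(\bar X_i)$, inequality (5) follows.

By the minimax theorem, some convex combination $z$ of the vectors $z^\pi$ satisfies $z(\bar X_i)\ge h(E_i)/r-d\eta$ for all $i$. It also satisfies (4). Add $(d+2)\eta$ to each coordinate $z_{E_i}$. By (T1), now $z(\bar X_i)\ge a_i$. As $a_i\le b$, these inequalities survive truncating every coordinate at $b$. The resulting point lies in $U$ and has $f_\omega=O(\eta)$. ∎

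### Proof of Lemma 4

Consider the pointed polyhedron
$$Q=\{(z,y):z\in U,\ y\ge z(A)-h(A)\text{ for all }A\subseteq X\}.$$
Its constraint matrix depends only on the sets $\bar X_i$. So the directions of its edges, bounded or not, lie in a fixed finite set $D$ of vectors of sup-norm one.

Choose $\gamma$ small and generic, so that $\psi(z,y)=y+\langle\gamma,z\rangle$ is nonzero on $D$ and has the sign of $y$ on each member of $D$ with $y\ne0$. Let $\theta=\min_D|\psi|$.

Let $(z^*,y^*)$ be a vertex minimizing $\psi$, so that $y^*=f_\omega(z^*)$. Every edge direction leaving this vertex has $\psi\ge\theta$, and hence $y\ge0$. For $z\in U$, the vector $(z,f_\omega(z))-(z^*,y^*)$ is a nonnegative combination of these directions. Its coefficients sum to at least $\|z-z^*\|_\infty$. Both claims follow. ∎

### Proof of Lemma 5

Fix $z\in Z$. An instance that agrees with $\omega$ exactly on $A$ has the same signature with probability $2^{-z(X\setminus A)}$. Therefore
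$$\mathbb E\,Y_\omega(z)\le\sum_AN_A2^{z(A)}\le2^d\,|\Omega|\,2^{f_\omega(z)}.$$
By Markov's inequality, the upper bound required for stability fails with probability at most $2^d/\Lambda$.

For the lower bound, fix $A$ and the class of all $N$ instances with given values on $A$. They have at most $2^{z(X\setminus A)}$ signatures. So at most $N/\Lambda$ of them have a signature held by fewer than $N2^{-z(X\setminus A)}/\Lambda$ members of the class. All the others satisfy $Y_\omega(z)\ge|\Omega|2^{z(A)-h(A)}/\Lambda$. A union bound over $A$ and over the $b^{O(1)}$ points of $Z$ proves the first claim.

Now let $\omega$ be typical and stable, and take $F$ and $z^*$ from Lemma 4. The score of any $z\in Z$ is within $\eta$ of $F(z)+\log|\Omega|$.

Suppose that $\|z-z^*\|_\infty>\Delta$. By convexity, moving distance $\Delta$ from $z$ towards $z^*$ lowers $F$ by at least $\theta\Delta$. Rounding up gives a point of $Z$ within distance $\Delta+1$ of $z$, and raises $F$ by $O(1)$. For large $C_1$ this point has a smaller score, so $z$ is not selected.

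Thus all selected points lie within $\Delta$ of $z^*$, and within $2\Delta$ of one another. So at most one point is selected. The point of least score in $Z$ is always selected. By Lemma 3 it satisfies $f_\omega(z)\le f_\omega(z^*)+d\Delta=O(\eta)$. Stability now gives $Y_\omega(z)\le\Lambda^{O(1)}|\Omega|$. ∎

### Proof of Theorem 1

At any time, only the cells of two starting blocks are active. There are therefore $\Lambda^{O(1)}$ active runs, and Step 2 gives the memory bound.

For accuracy, fix a coloring, a cell and the correct values $a_i$. Call an instance *good* if it is typical and stable, and let $B$ be the expected number of other instances in $\Omega$. Ignore Step 2 for the moment. Write the output of a run as $V+V'$, where $V$ is the contribution of the good instances.

Goodness and selection depend only on the functions $\phi_x$. Taking the expectation first over the strings $o_x$, Lemma 5 gives
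$$\mathbb E\,V=|\Omega|-B,\qquad 0\le\mathbb E\,V'\le|Z|\,B .$$

If some good $\omega$ contributes at $z$, then all $z$-sampled instances have the signature of $\omega$. Together they contribute at most $Y_\omega(z)$ at $z$. Hence $V\le\Lambda^{O(1)}|\Omega|$ always, with an exponent that does not depend on $C_2$.

An edge of $R_i$ is stored with probability at most $|Z|2^{2d\Delta-a_i}$. So the expected number of stored edges is at most $\Lambda^{O(1)}m_\delta^{1-1/r}$, and a run aborts with probability at most $\Lambda^{O(1)-C_2}$. Aborting can only decrease $V'$. For large $C_2$, it decreases $\mathbb E\,V$ by at most $|\Omega|/\Lambda$, and the average of the good contributions over $\Lambda^{C_2}$ runs has standard deviation at most $|\Omega|/\Lambda$.

The expected absolute error in the cell is therefore at most $(|Z|+1)B+2|\Omega|/\Lambda$. By Lemmas 1 and 5, the sum over all cells is at most $b^{O(1)}\kappa T/\sqrt\Lambda$. For large $C_0$, this is at most $p_0\varepsilon T/6$.

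The number of colorful instances lies in $[0,T]$ and has mean $p_0T$. So its average over $O(\varepsilon^{-2})$ colorings has standard deviation at most $p_0\varepsilon T/6$. Thus $\mathbb E|\hat T-T|\le\varepsilon T/3$, and Markov's inequality completes the proof. ∎

### Proof of Corollary 1

Count embeddings of $H$, and divide by the number of automorphisms. There are no blocks or links, and a cell is specified by $(g_i)$.

In Lemma 2, each position now lies in at most two groups. The contraction argument gives $p\le a+1$ for every $A$. By Tutte–Berge, a maximum matching misses at most one position, so $\lceil k/2\rceil$ variables suffice. The remaining proofs apply with $r=\lceil k/2\rceil$ and $n_i\le m$. ∎

### Proof of Lemma 6

We prove a stronger statement by induction on $q$. For every $N$, some word has $N$ prefixes of increasing length such that the count in prefix $c$ is $\alpha_c+\beta_c\prod_j\sigma_j$. Here $\alpha_c>|\beta_c|$ are rational, and $\beta_c$ has sign $(-1)^{c+1}$. The lemma is the case $N=1$.

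For $q=1$, begin with the signs ${+}{+}{-}$, and then append ${-}{-}$ and ${+}{+}$ alternately.

For the inductive step, take a word for $q$ with $2N$ prefixes, and write $\chi=\prod_{j\le q}\sigma_j$. Inserting the letter $(q+1,\sigma)$ at the end of prefix $c$ adds $\alpha_c+\beta_c\chi$ occurrences of each sequence with $\sigma_{q+1}=\sigma$.

The vectors $(\alpha_{2c-1},\beta_{2c-1})$ and $(\alpha_{2c},\beta_{2c})$ lie in the right half-plane, on opposite sides of the horizontal axis. So for any rational $\beta'_c$ and any large enough rational $\alpha'_c$, both $(\alpha'_c,\beta'_c)$ and $(\alpha'_c,-\beta'_c)$ are nonnegative rational combinations of them.

Use the first combination as the multiplicities of $(q+1,+1)$ at the ends of these two prefixes, and the second for $(q+1,-1)$. These letters add $\alpha'_c+\beta'_c\chi\sigma_{q+1}$ occurrences. Take $\beta'_1=1$ and $\beta'_c=2(-1)^{c+1}$ for $c\ge2$, with $\alpha'_c>|\beta'_c|$. The partial sums of the $\beta'_c$ alternate in sign. Multiplying all multiplicities by a common denominator completes the step. ∎

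### Proof of Theorem 2

**A normal form.** We may assume that Alice has $x^1,\dots,x^r\in\{\pm1\}^n$, each with equally many entries of both signs. Bob has permutations $\pi_1=\mathrm{id},\pi_2,\dots,\pi_r$ of $[n]$, and
$$\prod_px^p_{\pi_p(i)}=\zeta\qquad\text{for all }i.\tag{6}$$

To obtain this from Fact 1, let each $x^p$ list $2^{r-2}$ copies of every $x_i$ and of every $-x_i$. Bob goes through each set $H$, each of its $r$ cyclic rotations $(i_1,\dots,i_r)$, and each sign vector $y$ with product $w_H$. For each he forms a tuple that takes an unused copy of $y_px_{i_p}$ from $x^p$. This uses every entry exactly once, and multiplies $n$ by the constant $2^{r-1}$.

**Slots.** For a large constant $L$ and $i\in[n]$, let *early slot* $i$ be $[(2i+1)L,(2i+2)L)$, and let *late slot* $i$ be $\delta+[2iL,(2i+1)L)$. Choose $\delta=\Theta(n)$ large enough that all of Alice's edges precede time $\delta$. An edge in late slot $i'$ is within $\delta$ of an edge in early slot $i$ if and only if $i'\le i$.

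**Alice's edges.** Part $p\in[r]$ consists of the nodes $(p,i,\xi)$ with $i\in[n]$ and $\xi=\pm1$. For a large constant $N$, create the following *hubs*.

- For each $y\in\{\pm1\}^r$ with product $+1$, create one *secret* hub. It has a spoke to $(p,i,y_px^p_i)$ for all $p$ and $i$.
- For each $y\in\{\pm1\}^r$, create $N^2$ *public* hubs if its product is $+1$, and $N$ if it is $-1$. Each has a spoke to $(p,i,y_p)$ for all $p$ and $i$.

Spokes are directed as in $M_k$. The spokes to $(1,i,\pm1)$ arrive in early slot $i$. The spokes to parts $2,\dots,r$ follow, part by part. If $M_k$ has an extra edge, each hub then sends an edge to one additional node.

**Bob's edges.** In late slot $i$, Bob spells the word of Lemma 6. For a letter $(j,\sigma)$ he emits the edges
$$(2j-1,\pi_{2j-1}(i),\xi)\to(2j,\pi_{2j}(i),\xi')\qquad\text{with }\xi\xi'=\sigma .$$
If $r$ is odd, part $r+1$ has only the nodes $(r+1,i,+1)$, and $\pi_{r+1}=\mathrm{id}$. In total, $m$ and $m_\delta$ are $\Theta(n)$.

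**The instances.** The first two spokes and the first connector of $M_k$ form a triangle. Every triangle of the graph consists of two spokes at a hub and a later edge of Bob. So $u_0$ maps to a hub.

The edges at a hub arrive in batches of alternating direction, with one batch for each edge at $u_0$. So $u_p$ maps into part $p$, and the connectors map to Bob's edges.

If $u_1$ maps to $(1,i,\xi)$, then the first edge lies in early slot $i$ and the first connector lies in late slot $i$. The order and duration constraints force all connectors into late slot $i$.

Fix a hub and a slot $i$. For each $p\le r$, the hub has exactly one neighbor of the form $(p,\pi_p(i),\xi_p)$. Put $\xi_{r+1}=1$ if $r$ is odd. The instances using this hub and slot correspond to the occurrences of the sequence with $\sigma_j=\xi_{2j-1}\xi_{2j}$. There are $\alpha+\beta s$ of them, where $s=\prod_p\xi_p$.

For a public hub, $s$ is the product of $y$. For a secret hub, $s=\zeta$ by (6). Therefore
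$$T=2^{r-1}n\,\big(N^2(\alpha+\beta)+N(\alpha-\beta)+\alpha+\zeta\beta\big).$$
For a small constant $\varepsilon$, a $(1\pm\varepsilon)$-approximation of $T$ determines $\zeta$.

**The ranking.** A spoke has weight $W(e)=\alpha+\beta s$, and an extra edge has weight $n(\alpha+\beta s)$, where $s$ is the sign of its hub.

Consider an edge of Bob. For each vector $\xi\in\{\pm1\}^r$, count the instances through this edge that use one fixed hub with vector $\xi$ in its slot. Let $W_+$ and $W_-$ be the sums of these counts over the vectors with product $+1$ and $-1$. They are integers bounded independently of $N$ and $n$, and they depend only on the place of the edge in its slot.

In every slot, the secret hubs realize each vector with product $\zeta$ exactly once. So the edge has weight
$$N^2W_++NW_-+W_\zeta .$$

For large $N$ and $n$, the following order is therefore perfect for both values of $\zeta$:

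1. the extra edges;
2. Bob's edges with $(W_+,W_-)\ne(0,0)$, in decreasing lexicographic order of this pair;
3. the spokes;
4. Bob's remaining edges.

Within items 1 and 3, list the public hubs with $s=+1$, then the secret hubs, then the public hubs with $s=-1$. Break the remaining ties by arrival time.

The rank of an edge now depends only on its place in the stream, so each player can supply the ranks. Alice runs the algorithm on her edges and sends its memory to Bob, who finishes the run. Fact 1 gives the bound. ∎

### Proof of Theorem 3

**Part 1.** We keep the colorings and cells, and replace Algorithm 1. Let $B_1=\emptyset$. For $i\ge2$, let $B_i$ consist of the old endpoints of edge $i$, together with $\tau_{i-1}$ if $i-1$ is a link.

Choose $e_1$ uniformly from $R_1$. Then choose each $e_i$ uniformly among the edges of $R_i$ that agree with the earlier choices on $B_i$. All candidates for $e_i$ arrive after $e_{i-1}$. So a chain of $k$ reservoir samplers implements this process in $O(b)$ bits, where a sampler restarts whenever an earlier one changes its choice.

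If the resulting tuple lies in $\Omega$, output $\prod_in_i(B_i)$. Otherwise output $0$. Each instance contributes exactly $1$ to the expectation.

We claim that the output is at most $\Lambda^{4k}|\Omega|$ when the tuple is typical. Since $E_i$ determines $B_i$, conditions (T1) and (T4) give
$$\log n_i(B_i)\le h(E_i\mid B_i)+2\eta .$$

For $i\ge2$, take $j$ from Definition 4, or $j=i$ if both endpoints are old. Let $B'=B_i\cup\{\tau_j\}$ if $j$ is a link, and $B'=B_i$ otherwise. Positions $i,\dots,j$ share only variables of $B'$ with the other positions. In particular $\tau_j$, if present, is a bridge of $\Gamma_{B_i}$. Write $E_{<i}=\{E_1,\dots,E_{i-1}\}$. By (T3), (2) and (T2), in that order,
$$h(E_i\mid B_i)\le h(E_i\mid B')+\eta=h(E_i\mid B'\cup E_{<i})+\eta\le h(E_i\mid E_{<i})+2\eta .$$
The same bound is trivial for $i=1$. Since $\sum_ih(E_i\mid E_{<i})=\log|\Omega|$, the claim follows.

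Average $\Lambda^{8k+2}$ runs. The expected absolute error is at most $|\Omega|/\Lambda$ plus twice the number of atypical instances in the cell. We conclude as in Theorem 1.

**Part 2.** We first find disjoint node sets $\mathcal A$ and $\mathcal B$, each inducing a connected subgraph, and positions $p_1<p_2<p_3\le p_4$ such that:

- $p_1$ and $p_2$ are the first edges touching $\mathcal A$ and $\mathcal B$, respectively;
- $p_3$ touches $\mathcal A$, and $p_4$ touches $\mathcal B$;
- no edge before $p_3$ touches both sets.

Suppose that some edge $p$ has two old endpoints and is the first edge between them. Then take these endpoints as singletons, with $p_3=p_4=p$.

Otherwise, every edge brings a new node or repeats a pair. Then $M$ is a tree up to parallel edges. The components of a prefix of $M$ never merge, so every prefix is connected. Let edge $i$ violate Definition 4, with old endpoint $u$ and new endpoint $v$. Let $\mathcal C$ be the component of $v$ in $M-u$. The first edge touching $\mathcal C$ is $i$. Let $j$ be the last.

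Since this $j$ fails the definition, another component $\mathcal C'$ of $M-u$ is touched both strictly between $i$ and $j$, and outside $[i,j]$. If $\mathcal C'$ is touched before $i$, take $(\mathcal A,\mathcal B)=(\mathcal C',\mathcal C)$. If not, take $(\mathcal A,\mathcal B)=(\mathcal C,\mathcal C')$. In both cases the required positions exist.

Now use the normal form (6) with $r=2$, and the slots defined above. Make $n$ copies $\mathcal A_i$ and $\mathcal B_i$ of the two sets, and one copy of every other node. The stream has three phases.

1. In early slot $i$, Alice emits edges $1,\dots,p_1$ on $\mathcal A_i$. She omits edge $p_1$ if $x^1_i=-1$.
2. For $p=p_1+1,\dots,p_3-1$ in turn, she emits all copies of edge $p$. There are $n$ copies if it touches $\mathcal A\cup\mathcal B$, and one otherwise. She omits edge $p_2$ on $\mathcal B_i$ if $x^2_i=-1$.
3. In late slot $i$, Bob emits edges $p_3,\dots,k$ on $\mathcal A_i$ and $\mathcal B_{\pi_2(i)}$.

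By the labels and connectivity, an instance uses a single copy $\mathcal A_i$ and a single copy of $\mathcal B$. It starts in an early slot of index at most $i$, and ends in a late slot of index at least $i$. The duration constraint forces both indices to equal $i$. Edge $p_4$ then forces the copy $\mathcal B_{\pi_2(i)}$.

So there is exactly one instance for each $i$ with $x^1_i=x^2_{\pi_2(i)}=1$. This gives $T=n/2$ if $\zeta=1$, and $T=0$ otherwise.

Rank the single-copy edges of phase 2 first, and the other edges in stream order. There are at most $k$ of the former, each of weight $T$. The latter have weight at most $1$ and rank at most $kn$. So the ranking is $2k$-accurate when $T=n/2$. It is trivially so when $T=0$. Fact 1 gives the bound $\Omega(\sqrt n)=\Omega(\sqrt{m_\delta})$.

**Part 3.** This is the standard reduction from Index, in which Bob must learn the bit $x_i$ of Alice's string $x\in\{0,1\}^n$. That problem needs $\Omega(n)$ bits of one-way communication.

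Take a node $v$ that lies in at least two edges, let $p$ be the first of them, and make $n$ copies of $v$. Alice emits edges $1,\dots,p-1$, and then edge $p$ on each copy $i'$ with $x_{i'}=1$. Bob emits the remaining edges on copy $i$. All edges lie in one window, and $T=x_i$. ∎
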